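\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\hel}{d_{\mathrm H}}

\begin{document}
\title{Pure Differential Privacy Pays for Every Iteration in Non-Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the clients in Federated Learning (FL) protect their records with pure Differential Privacy (DP), the known error bounds deteriorate with the number of global iterations (GIs). It has been unclear whether more local iterations (LIs), a better mechanism or another training algorithm could remove this cost. We prove that for non-convex losses nothing can. Consider $N$ clients, $p$ parameters, a budget $\epsilon$ and an untrusted server. Let $G$ bound the gradients, let $\alpha$ be the target gradient accuracy, and let $T$ be the iteration bound of non-private gradient descent. When $N$ and $T$ are at most of order $(G/\alpha)^2$ and $p$ is at least logarithmic in them, we show that: 1) $\widetilde\Theta\big(\frac{p}{\epsilon\sqrt N}(\frac G\alpha+T)\big)$ records per client are necessary and sufficient, where the lower bound allows unlimited interaction and local computation; 2) with $n$ records per client, the optimal gradient norm is $\widetilde\Theta\big((p/(\epsilon n\sqrt N))^{1/2}\big)$, whereas Gaussian noise attains the exponent $2/3$ and a trusted server attains the exponent $1$; 3) under the Polyak--\L ojasiewicz condition, the optimal loss falls by a factor of the condition number when $n$ crosses a threshold; 4) the Laplace mechanism attains these rates with one LI per GI and about $\epsilon n\sqrt N/p$ GIs, a number that involves no property of the loss.
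\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, Laplace Mechanism, Lower Bound, Non-Convex Optimization.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{F}{ederated} \emph{Learning (FL)} \cite{mcmahan} trains a model on data that stay with their owners. Each client runs some local iterations (LIs) and reports to a parameter server (PS), which combines the reports in a global iteration (GI). A client that does not trust the PS can perturb its reports so that, taken together, they satisfy \emph{Differential Privacy (DP)} \cite{dwork}. All GIs then draw on one privacy budget.

\emph{Fu et al.} \cite{fu} asked how the numbers of LIs and GIs should be chosen under such a budget. Their analysis of FedAvg separates the two standard mechanisms. With Gaussian noise, which gives approximate DP, their error bound stays bounded as training continues. With Laplace noise, which gives pure DP, it diverges, and tuning the LIs only slows the divergence. They concluded that there is a finite best number of iterations, and that it is hard to compute because it depends on unknown properties of the loss.

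These findings are upper bounds for one algorithm, so they leave the basic question open. \emph{Does pure DP have to pay for each iteration, and how many iterations can a budget pay for?} There is good reason to suspect that the cost is avoidable. A trusted server avoids it with the exponential mechanism \cite{mcsherry}. The trained model has only $p$ parameters, however long the training was. Moreover, a client knows its whole loss function and may study it for free.

We show that for non-convex losses the cost is nevertheless inherent, and we determine it up to logarithmic factors. Each iteration that plain gradient descent needs in the worst case costs every client about $p/(\epsilon\sqrt N)$ records, whichever protocol is used. Hence $n$ records pay for about
\begin{equation}\label{eq:Tstar}
T^*=\epsilon n\sqrt N/p
\end{equation}
iterations. Our contributions are the following.
\begin{itemize}
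\item We prove a lower bound for all pure DP protocols, with any number of LIs and GIs and any stateful noise (Theorem~\ref{thm:lower}). It covers smooth non-convex losses and losses that satisfy the Polyak--\L ojasiewicz (PL) condition.
\item We match it, in all parameters including $N$, with the Laplace mechanism and one LI per GI (Theorems~\ref{thm:priv} and~\ref{thm:upper}). The algorithm does not need the PL constant, the initial loss gap or the degree of non-IID.
\item We deduce polynomial separations from approximate DP and from a trusted PS (Table~\ref{tab:rates}), and a threshold in the sample size under the PL condition (Corollary~\ref{cor:pl}).
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:alg} gives the algorithm. Sec.~\ref{sec:analysis} contains the upper and lower bounds and their consequences, and Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

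\begin{table}[t]
\centering
\caption{Gradient norm for smooth non-convex losses, with unit smoothness, gradient bound and loss gap}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
PS, privacy & Gradient norm & Source\\
\midrule
trusted, pure & $\widetilde O\big(\frac{p}{\epsilon nN}\big)$ & via \cite{mcsherry}\\[3pt]
untrusted, approximate & $\widetilde O\big(\big(\frac{\sqrt{p\log(1/\delta)}}{\epsilon n\sqrt N}\big)^{2/3}\big)$ & \cite{lowync}\\[3pt]
untrusted, pure & $\widetilde\Theta\big(\big(\frac{p}{\epsilon n\sqrt N}\big)^{1/2}\big)$ & Cor.~\ref{cor:nc}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\subsection{Federated Learning}
Without privacy, gradient descent is optimal among first-order methods for smooth non-convex losses \cite{carmon} and under the PL condition \cite{yue}. These oracle bounds do not apply to clients who see their entire losses. Lower bounds for such clients come from communication complexity, as in \cite{korhonen}. Our hard instance combines three known ideas: a trench along a hidden path \cite{vavasis}, a hidden line split among several parties \cite{babichenko}, and the gap-$\ell_\infty$ argument of \emph{Bar-Yossef et al.} \cite{baryossef}.

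\subsection{Differential Privacy}
With a trusted curator, the cost of composing many pure DP steps can often be avoided. \emph{Lin et al.} \cite{lin} turn an approximately private model into a purely private one when $\delta$ is about $e^{-p}$, up to logarithms in the exponent. \emph{Fitzsimons} \cite{fitz} obtains the square-root rate for pure DP query release. \emph{McGregor et al.} \cite{mcgregor} showed that pure DP bounds the information in a multiparty transcript, a fact that we use. \emph{Joseph et al.} \cite{joseph} used pointer chasing to separate forms of interaction in local DP.

\subsection{Applying DP in FL}
\emph{Wu et al.} \cite{wu}, \emph{Wei et al.} \cite{wei} and \emph{Fu et al.} \cite{fu} analyzed particular algorithms with noise added by the clients. Under approximate DP, optimal rates for convex losses are given in \cite{lowyconvex,gao}. The closest work is that of \emph{Lowy et al.} \cite{lowync}, who treat non-convex and PL losses with Gaussian noise. Their lower bound has the order of mean estimation and contains no cost for iteration. \emph{Menart and Nikolov} \cite{menart} show that an optimizer may have to extract $\Omega(p)$ bits about each of many hidden vectors. Their result bounds the number of calls to a private oracle, whereas we bound the number of records for arbitrary protocols.

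Our algorithm is a Laplace version of the private gradient-difference methods in \cite{arora,tran}, and its tree structure comes from \cite{dnpr,tran}. Bounding Fisher information by leaked information is also a known idea \cite{barnes}. The main new step is Lemma~\ref{lem:cost}, which shows that Fisher information must be spent afresh on each stage of the hidden path. Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\centering
\caption{Notations}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Description\\
\midrule
$N,n,p$ & clients, records per client, parameters\\
$f_l,f,f^*$ & loss of client $l$, global loss, its infimum\\
$\lambda,G$ & smoothness and gradient bound\\
$\Delta,\mu,\kappa$ & initial gap, PL constant, $\kappa=\lambda/\mu$\\
$\alpha$ & target accuracy\\
$T$ & iteration bound of non-private gradient descent\\
$\Pi$ & transcript\\
$c,C$ & positive absolute constants, which may vary\\
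\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{FedAvg and General Protocols}
Client $l$ holds a dataset $\DD_l$ of $n$ records, and $\DD=(\DD_1,\dots,\DD_N)$. For $\theta\in\RR^p$, let
\[
f_l(\theta)=\frac1n\sum_{d\in\DD_l}f(\theta;d),\qquad f(\theta)=\frac1N\sum_{l=1}^Nf_l(\theta).
\]
Norms are Euclidean. Every record satisfies two assumptions.

\begin{assumption}\label{as:smooth}
$\nabla f(\cdot;d)$ is $\lambda$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:grad}
$\|\nabla f(\theta;d)-\nabla h(\theta)\|\le G$ for all $\theta$, where $h$ is a fixed public regularizer with $\nabla h(0)=0$.
\end{assumption}
The regularizer makes bounded sensitivity compatible with strong convexity or the PL condition on all of $\RR^p$. Our lower bound for stationary points uses $h=0$.

A \emph{protocol} produces a transcript $\Pi$ of finite but arbitrarily large length, one bit at a time. The earlier bits determine whether the PS or some client speaks next. The speaker may use the earlier bits, its own data and its own private randomness in any way. The output $\hat\theta$ is a function of $\Pi$. This covers FedAvg at any finite precision, with any number of LIs, any client schedule and any noise that a client correlates over time. Since the parties' random sources are independent, every prefix $\pi$ satisfies
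\begin{equation}\label{eq:rect}
\Pr\{\pi\mid\DD\}=\rho_0(\pi)\prod_{l=1}^N\rho_l(\pi\mid\DD_l),
\end{equation}
where $\rho_l$ is the probability that party $l$ behaves consistently with $\pi$.

\subsection{Differential Privacy}
\begin{definition}[Pure DP]
A protocol is $\epsilon$-DP if $\Pr\{\pi\mid\DD\}\le e^\epsilon\Pr\{\pi\mid\DD'\}$ for every transcript $\pi$ and all $\DD,\DD'$ that differ in one record.
\end{definition}
All datasets then have the same possible transcripts, and we discard the others. Any two transcript laws have a ratio of at most $e^{Nn\epsilon}$. Thus, if $U$ and $U'$ are among the random variables used to generate the data,
\begin{equation}\label{eq:info}
I(U;\Pi\mid U')\le I_0:=Nn\epsilon.
\end{equation}

\section{Laplace FedSGD on Gradient Differences}\label{sec:alg}

\subsection{Algorithm Framework}
Algorithm~\ref{alg} halves its target gradient norm in stages, and each stage has at most $K\ge4$ GIs. For $j\ge1$, let $j^-$ be $j$ minus the largest power of two dividing $j$. Each client reports the change of its gradient between GIs $j^-$ and $j$. The steps are short, so most of these changes have small sensitivity. Each gradient is a sum of $O(\log K)$ reports, so little noise accumulates.

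\begin{algorithm}[t]
\DontPrintSemicolon
$\theta_0\leftarrow0$\;
\For{$i\leftarrow1$ \KwTo $\lceil\log_2K\rceil$}{
$\alpha_i\leftarrow2^{-i}G$,\quad $b_i\leftarrow c\,\alpha_i\sqrt{N/p}/\log K$\;
\For{$j\leftarrow0$ \KwTo $K-1$}{
each client draws $\mathbf w^l\sim\Lap(0,b_i)^{\otimes p}$ and sends $y^l=\nabla f_l(\theta_j)-\nabla f_l(\theta_{j^-})+\mathbf w^l$\;
$\hat g_j\leftarrow\hat g_{j^-}+\frac1N\sum_ly^l$\;
\lIf{$\|\hat g_j\|\le\frac34\alpha_i$}{$\theta_0\leftarrow\theta_j$ and go to the next stage}
$\theta_{j+1}\leftarrow\theta_j-\frac{\alpha_i}{2\lambda}\hat g_j/\|\hat g_j\|$\;
}
\KwRet{$\theta_0$} (the stage ran out of GIs)\;
}
\KwRet{$\theta_0$}
\caption{Laplace FedSGD on gradient differences. For $j=0$, terms with the index $j^-$ are zero.}
\label{alg}
\end{algorithm}

Clients round their noisy messages to a large and fine finite grid. This is post-processing, and its effect on accuracy can be made arbitrarily small.

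\subsection{DP Mechanism}
\begin{theorem}[Laplace Mechanism]\label{thm:priv}
Algorithm~\ref{alg} is $\epsilon$-DP if $CK\log^3K\le T^*$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\section{Convergence Analysis of Pure DP Protocols}\label{sec:analysis}

\subsection{Definitions and Assumptions}
\begin{assumption}\label{as:gap}
$f(0)-f^*\le\Delta$.
\end{assumption}
\begin{assumption}[PL condition]\label{as:pl}
$\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-f^*)$ for all $\theta\in\RR^p$.
\end{assumption}
Every $\mu$-strongly convex loss satisfies Assumption~\ref{as:pl}.

\begin{definition}
\emph{Task 1} is to achieve $\|\nabla f(\hat\theta)\|\le\alpha$ under Assumptions~\ref{as:smooth}--\ref{as:gap}, and for it we set $T=\lambda\Delta/\alpha^2$. \emph{Task 2} is to achieve $f(\hat\theta)-f^*\le\alpha^2/\mu$ under Assumptions~\ref{as:smooth}--\ref{as:pl}, and for it we set $T=\kappa$. A protocol solves a task if it succeeds with probability at least $2/3$ on every dataset that satisfies the assumptions.
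\end{definition}
Non-private gradient descent takes $O(T)$ iterations to solve Task~1, and $O(T)$ iterations to halve the excess loss in Task~2. As usual, privacy is required on all datasets, including those that violate Assumptions~\ref{as:gap} and~\ref{as:pl}.

\subsection{Convergence Rate of Algorithm~\ref{alg}}
\begin{theorem}\label{thm:upper}
In either task, let $\alpha<G$ and $K\ge\max\{G/\alpha,\,32T+1\}$. With probability at least $2/3$, Algorithm~\ref{alg} returns $\hat\theta$ with $\|\nabla f(\hat\theta)\|\le\alpha$. In particular, it solves the task.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bound for All Protocols}\label{sec:hard}
We build a random loss in which a trench runs through hidden points $u_1,\dots,u_L$. Some clients hold the trench, but cannot tell it from exponentially many decoys. Other clients hold, in a few of their records, very noisy pointers from each $u_{t-1}$ to $u_t$. A protocol has to follow these pointers one by one, and each is usable only after averaging over many clients.

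\subsubsection{Building blocks}
Let $m=\lfloor(p-1)/2\rfloor$. Write $\theta=(\tau,x^0,x^1)\in\RR\times\RR^m\times\RR^m$, ignoring a spare coordinate if there is one. Put $x_t=x^{t\bmod2}$ and $\gamma=\mathcal N(0,I_m/m)$.

Fix a depth $H\ge C$. Define $s_0>0$ by $\cosh s_0=1+H/2$, and let $P=4+2s_0$. Let $L$ be the largest even integer with $4LP+8\le H$, so that $L=\Theta(H/\log H)$. Let $\chi(s)=(\cosh s-1)/H$ on $[0,s_0]$ and $\chi(s)=1-\chi(2s_0-s)$ on $[s_0,2s_0]$.

We define weights $w_0(\tau),\dots,w_L(\tau)$. For $\tau=tP+s$ with $0\le t<L$ and $0\le s\le P$, the only nonzero weights are $w_{t+1}=4\tau-w_t$ and
\[
w_t=\begin{cases}4\tau-s^2/2,&s\le4,\\(4tP+8)\big(1-\chi(s-4)\big),&s\ge4.\end{cases}
\]
For $\tau\le0$ the only nonzero weight is $w_0=4\tau$. For $\tau=LP+s$ with $s\ge0$ it is $w_L$, which equals $4\tau-s^2/2$ up to $s=4$ and is constant afterwards. Every $w_t'$ is bounded by $CH$ and is $CH$-Lipschitz. The identity $\sinh^2s=(\cosh s-1)^2+2(\cosh s-1)$ gives, for $t\ge1$,
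\begin{equation}\label{eq:ramp}
0\le w_t\le H,\qquad|w_t'|\le C(w_t+\sqrt{w_t}).
\end{equation}

Let $\phi(y)=(1-16\|y\|^2)_+^2$. Fix smooth cutoffs $\psi$ and $\beta$ with values in $[0,1]$. The radial function $\psi(y)$ is $1$ for $\|y\|\le\frac14$ and $0$ for $\|y\|\ge\frac12$. The function $\beta$ is $1$ on $[\frac12,\frac32]$ and $0$ outside $(0,2)$. Let $V(x)=v(\|x\|)x/\|x\|$, where $v(r)=r$ on $[0,3]$, $v'(r)=(5-r)/2$ on $[3,5]$ and $v=4$ afterwards. Its Jacobian $DV$ is Lipschitz and has norm at most $1$. Let $q$ be the function with $\nabla q=V$ and $q(0)=0$.

Let $\zeta$ be a small absolute constant. For an \emph{address} $a\in\RR^m$ in \emph{layer} $t$ and a vector $y$, define a trench, a forward link and a backward link:
\begin{align*}
\mathsf T_{t,a}&=-w_t(\tau)\phi(x_t-a),\\
\mathsf F_{t,a,y}&=-\zeta\beta(\tau-tP-2)\psi(x_t-a)\langle y,V(x_{t+1})\rangle,\\
\mathsf B_{t,a,y}&=-\zeta\beta(\tau-(t-1)P)\psi(x_t-a)\langle y,V(x_{t-1})\rangle.
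\end{align*}
Layer $0$ has no address, and its forward link omits the factor $\psi$.

\subsubsection{The random instance}
Let $M=\lceil e^{c_1m}\rceil$ for a small absolute constant $c_1$. Draw a \emph{true line} $(u_1,\dots,u_L)$ and, for each $1\le t\le L$, draw $M-1$ \emph{decoy lines} $(a_t,\dots,a_L)$ that start in layer $t$. All addresses are independent with law $\gamma$. Choose an absolute constant $\sigma$ with $12/\sigma^2\le c_1/2$, and then let $Q=\lceil CH\rceil$ with $C$ large.

Form four teams $\mathcal P_0,\mathcal P_1,\mathcal X,\mathcal Y$ of $N'=\lfloor N/4\rfloor$ clients each. Client $l$ receives a function $\Phi_l$, the sum of the terms assigned to it below. Clients outside the teams receive zero.
\begin{itemize}
\item \emph{Pointers.} For consecutive addresses $a_{t-1},a_t$ on any line, each client in $\mathcal P_{t\bmod2}$ gets $\mathsf F_{t-1,a_{t-1},a_t+\nu\xi}$. Here $\nu=\sqrt{N'}/64$, and $\xi\sim\gamma$ is fresh for each link and client. The true line also has such a link from layer $0$ to $u_1$.
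\item \emph{Trenches.} Each line has two integers $X,Y$. For a decoy they are $g+e$ and $g+e'$, with $g$ uniform on $\{0,\dots,Q-1\}$ and $e,e'$ fair bits. For the true line, $(X,Y)=(Q,0)$. For each address $a_t$ on the line, all of $\mathcal X$ gets $(X/Q)\mathsf T_{t,a_t}$ and all of $\mathcal Y$ gets $-(Y/Q)\mathsf T_{t,a_t}$.
\item \emph{Backward links.} For each address $a_t$, draw fresh $\mathbf g,\mathbf e,\mathbf e'\sim\mathcal N(0,\sigma^2I_m/m)$. Put $\mathbf X=a_{t-1}+\mathbf g+\mathbf e/Q$ and $\mathbf Y=\mathbf g+\mathbf e'/Q$, with $a_{t-1}=0$ if $a_t$ starts its line. All of $\mathcal X$ gets $\mathsf B_{t,a_t,\mathbf X}$ and all of $\mathcal Y$ gets $-\mathsf B_{t,a_t,\mathbf Y}$.
\end{itemize}
Define
\[
\Phi_0=\tau-w_0(\tau)+\zeta q(x^0)+\zeta q(x^1),\quad\Phi=\Phi_0+\frac1{N'}\sum_{l=1}^N\Phi_l.
\]
For Task~2 we also use $\Psi=\frac12\operatorname{dist}(\cdot,\mathcal B)^2$, where $\mathcal B$ is the set on which $0\le\tau\le LP+4$ and $\|x^0\|,\|x^1\|\le5$.

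The instance is \emph{regular} if the following hold. Addresses in the same layer are more than $1$ apart. Every address, every $\xi$ and, for each link, the team sum $\sum\xi/\sqrt{N'}$ has norm at most $2$. Every $\mathbf g,\mathbf e,\mathbf e'$ has norm at most $2\sigma$. Throughout the lemmas we assume
\begin{equation}\label{eq:dim}
m\ge C\log\big(NH(1+I_0)\big).
\end{equation}
Gaussian concentration and a union bound over at most $CNL^4M^2$ events then show that regularity fails with probability at most $e^{-cm}$.

In a regular instance, only a bounded number of a client's terms are nonzero at any point. So the size and the Lipschitz constant of $\nabla\Phi_l$ are at most $C\sqrt N$ in the pointer teams. They are at most $CH$ for $\mathcal X$, $\mathcal Y$ and $\Phi_0$.

\subsubsection{Records}
Fix a scale $A$ with $C\max\{H,\sqrt N\}\le G/A$. For a function $d$, write $d^\sharp(\theta)=\frac{AG}{\lambda}d(\frac\lambda G\theta)$. A record is any function $d$ whose gradient has size and Lipschitz constant at most $G/(2A)$. Its loss is $(\Phi_0+d)^\sharp+h$, where $h=0$ in Task~1 and $h=\Psi^\sharp$ in Task~2. Assumptions~\ref{as:smooth} and~\ref{as:grad} hold.

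A pointer client holds $k$ copies of $\frac{Nn}{N'k}\Phi_l$ and $n-k$ zeros, where
\begin{equation}\label{eq:k}
k=\lceil Cn\sqrt NA/G\rceil\le n.
\end{equation}
Every other client holds $n$ copies of $\frac N{N'}\Phi_l$. A function that is not a valid record is replaced by zero. This never happens in a regular instance, where therefore $f=\Phi^\sharp+h$.

\subsubsection{The argument}
We measure points in the coordinates of $\Phi$. A point is a \emph{hit} if $\|x_t-u_t\|<\frac14$ for some $t>L/2$.

\begin{lemma}[Every solution is a hit]\label{lem:land}
Let $c_0=\zeta/100$. In a regular instance, $\Phi$ has a minimum $\Phi^*$, and:
\begin{enumerate}
\item $\Phi(0)-\Phi^*\le CH$;
\item every point with $\|\nabla\Phi\|\le c_0$ or $\Phi-\Phi^*\le cH$ is a hit;
\item $\Phi+\Psi$ has minimum $\Phi^*$, and $\|\nabla(\Phi+\Psi)\|^2\ge\frac cH(\Phi+\Psi-\Phi^*)$ everywhere.
\end{enumerate}
\end{lemma}

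Fix an $\epsilon$-DP protocol. Let $\mathbf a$ denote all addresses, with their lines labeled. Let $\xi_{l,t}$ be the noise of client $l$ on the true link into layer $t$, and define the score
\[
S_t=\frac{\sqrt m}{\nu}\sum_{l\in\mathcal P_{t\bmod2}}\EE\{\xi_{l,t}\mid\Pi,\mathbf a\}.
\]

\begin{lemma}[Total budget]\label{lem:budget}
$\sum_{t=1}^L\EE\|S_t\|^2\le Ck\epsilon$.
\end{lemma}

Fix $t\le L/2$. The \emph{cut instance} replaces $u_t$ by two independent vectors $u,u'\sim\gamma$. It uses $u$ as the mean of the pointers into layer $t$, and $u'$ wherever else $u_t$ occurred. Let $Z$ consist of all labeled addresses, except the layer-$t$ addresses of the true line and of the decoys that start in layer $t$.

\begin{lemma}[A cut line stays hidden]\label{lem:hide}
There is $\omega=e^{-cm}$ such that, in the cut instance, the output is a hit with probability at most $\omega$, and the law of $(Z,\Pi,u')$ is within total variation $\omega$ of $\operatorname{law}(Z,\Pi)\otimes\gamma$.
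\end{lemma}

\begin{lemma}[Every layer is paid for]\label{lem:cost}
If the output is a hit with probability at least $0.6$ in the uncut instance, then $\EE\|S_t\|^2\ge cm$ for every $t\le L/2$.
\end{lemma}

The four lemmas are proved in Appendices~\ref{app:land}--\ref{app:cost}. Together they give $k\epsilon\ge cLm$, which leads to our main result.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1$, $N\ge4$, $T\ge C$,
\[
\max\{N,T\}\le c(G/\alpha)^2\quad\text{and}\quad p\ge C\log(NT).
\]
In Task~2, also let $\alpha^2/\mu\le c\Delta$. There is a family of losses on which every $\epsilon$-DP protocol that solves the task has
\[
n\ge\frac{c\,p}{\epsilon\sqrt N}\left(\frac G\alpha+\frac T{\log T}\right).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\subsection{Asymptotic Analysis}

\subsubsection{Convergence Conditions}
Theorems~\ref{thm:priv}--\ref{thm:lower} combine as follows.
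\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:lower}, the number of records per client that is necessary and sufficient for either task is
\[
\widetilde\Theta\left(\frac p{\epsilon\sqrt N}\Big(\frac G\alpha+T\Big)\right),
\]
where $\widetilde\Theta$ hides powers of $\log(G/\alpha)$.
\end{corollary}
The first term is the price of one gradient at accuracy $\alpha$, and the second is the price of iteration. The tuning rule is to take the largest $K$ allowed by Theorem~\ref{thm:priv}, which is $T^*$ up to logarithms. Algorithm~\ref{alg} uses one LI per GI. So in this range, further LIs can reduce the worst-case sample size by logarithmic factors at most.

\subsubsection{Case Study}
Let $\epsilon\le1$ and $N\ge4$.
\begin{corollary}[Smooth non-convex losses]\label{cor:nc}
Let $G=\lambda=\Delta=1$, $T^*\ge CN$ and $p\ge C\log T^*$. The optimal accuracy $\alpha^*$ in Task~1 satisfies
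\[
\frac c{\sqrt{T^*\log T^*}}\le\alpha^*\le C\sqrt{\frac{\log^3T^*}{T^*}}.
\]
\end{corollary}
\begin{proof}
For the lower bound, decrease $\Delta$ to a small constant and apply Theorem~\ref{thm:lower}. For the upper bound, take $K$ of order $T^*/\log^3T^*$ and $\alpha=C/\sqrt K$.
\end{proof}

\begin{corollary}[Threshold under the PL condition]\label{cor:pl}
Let $\Delta=G^2/\lambda$, $\kappa\ge\max\{N,C\}$ and $p\ge C\log\kappa$. If $T^*\le c\kappa/\log\kappa$, no $\epsilon$-DP protocol guarantees excess loss $c\Delta$ with probability $2/3$. If $T^*\ge C\kappa\log^3\kappa$, Algorithm~\ref{alg} guarantees excess loss $\Delta/\kappa$ with that probability.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower} with $\alpha=cG/\sqrt\kappa$, and Theorems~\ref{thm:priv} and~\ref{thm:upper} with $\alpha=G/\kappa$.
\end{proof}

For the strongly convex losses studied in \cite{fu}, Theorem~\ref{thm:upper} gives $\|\hat\theta-\theta^*\|\le G/(\mu K)$ once $K\ge32\kappa+1$.

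\noindent\textbf{Remark:} The price of iteration comes from distrust of the PS. Following the gradient flow from $0$ shows that some point within distance $4\Delta/\alpha$ has gradient norm at most $\alpha/4$. A trusted PS can run the exponential mechanism, with score $-\|\nabla f\|$, on an $\alpha/(4\lambda)$-net of this ball. This solves both tasks with $n=O\big(\frac{pG}{\epsilon N\alpha}\log\frac{\lambda\Delta}{\alpha^2}\big)$. Also, the Gaussian rate in Table~\ref{tab:rates} keeps the exponent $2/3$ when $\log(1/\delta)=\widetilde O(p)$. So Corollary~\ref{cor:nc} rules out an analogue of the purification in \cite{lin} for federated transcripts.

\section{Conclusion}\label{sec:concl}
Without a trusted server, a pure DP budget pays for about $\epsilon n\sqrt N/p$ iterations of gradient descent. For smooth non-convex and PL losses in the range of Theorem~\ref{thm:lower}, no choice of mechanism, interaction or local work does substantially better in the worst case. The Laplace mechanism attains this limit.

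The lower bound is information-theoretic and does not cover secure aggregation. It uses non-IID clients and records with exponentially long descriptions. We prove the term $T$ for PL losses and do not claim it for strongly convex ones.

\appendices

\section{Proof of Theorems~\ref{thm:priv} and~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix the earlier messages, which determine the iterates. In stage $i$, the message for $j=0$ has Euclidean sensitivity at most $2G/n$. For $j\ge1$ the sensitivity is at most
\[
2\lambda\|\theta_j-\theta_{j^-}\|/n\le\alpha_i(j-j^-)/n.
\]
The value $2^r$ occurs at most $K/2^r$ times as $j-j^-$, so $\sum_j(j-j^-)\le K\log_2(2K)$. The $L1$-sensitivity is at most $\sqrt p$ times the Euclidean one. By the Laplace mechanism and composition \cite{dwork}, the privacy loss is at most
\[
\sum_i\frac{\sqrt p\,\big(2G+\alpha_iK\log_2(2K)\big)}{nb_i}\le\frac{CpK\log^3K}{n\sqrt N}\le\epsilon.\qedhere
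\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The gradient differences telescope. So $N(\hat g_j-\nabla f(\theta_j))$ is a sum of at most $CN\log K$ independent centered vectors, each with $\EE\|\mathbf w\|^r\le r!(\sqrt p\,b_i)^r$ for $r\ge2$. By Bernstein's inequality in Hilbert space \cite{pinelis}, a sum of $s$ such vectors exceeds $C\sqrt p\,b_i(\sqrt{sx}+x)$ in norm with probability at most $2e^{-x}$. Take $x=C\log K$ and a union bound. If the constant in $b_i$ is small, then with probability at least $2/3$ all estimates satisfy $\|\hat g_j-\nabla f(\theta_j)\|\le\alpha_i/4$, rounding included.

On this event, a completed stage ends at a point with $\|\nabla f\|\le\alpha_i$. Whenever a step is taken, $\langle\nabla f(\theta_j),\hat g_j/\|\hat g_j\|\rangle\ge\alpha_i/2$. By smoothness, $f$ then decreases by at least $\alpha_i^2/(8\lambda)$.

In Task~1, a stage with $\alpha_i>\alpha/2$ thus takes at most $32T$ steps. In Task~2, stage $i$ starts with $\|\nabla f\|\le2\alpha_i$, hence with excess loss at most $2\alpha_i^2/\mu$, and takes at most $16\kappa$ steps. Since $K\ge G/\alpha$, some stage has $\alpha/2<\alpha_i\le\alpha$, and all stages up to it are completed. The output is the end point of the last completed stage.
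\end{proof}

\section{Proof of Lemma~\ref{lem:land}}\label{app:land}
\begin{proof}
In $\Phi$, each true trench has coefficient $1$ and each decoy trench has a coefficient of size at most $1/Q$. By the choice of $Q$, the decoy trenches together have value and gradient at most $\zeta/100$. After summing over the teams, the vector of each link is within $1/32$ of the address it points to. Hence the links are bounded by $C\zeta$, and the links and the terms $\zeta q$ have total gradient at most $C\zeta$. Here $C$ does not depend on $\zeta$.

\emph{Small gradients.} Suppose $\|\nabla\Phi\|\le c_0$. Then $\tau\ge0$, since $\partial_\tau\Phi=-3$ for $\tau<0$. Suppose first that $\tau=tP+s$ with $t<L$ and $s\in[0,P]$. Write $\phi_j=\phi(x_j-u_j)$ and $\phi_0=1$, and let $\iota_j\in\{0,1\}$ be $\phi_j$ rounded to the nearest integer.

With $r=16\|y\|^2\le1$, we have $\|\nabla\phi(y)\|=16(1-r)\sqrt r\ge\min\{\phi,1-\phi\}$. For $j\in\{t,t+1\}$ with $j\ge1$, the gradient in $x_j$ therefore gives $w_j|\phi_j-\iota_j|\le C\zeta$. By \eqref{eq:ramp}, $|w_j'||\phi_j-\iota_j|\le C\sqrt\zeta$. The derivative in $\tau$ now gives, for small $\zeta$,
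\begin{equation}\label{eq:round}
|1-\iota_tw_t'-\iota_{t+1}w_{t+1}'|\le\tfrac12.
\end{equation}
Since $w_t'+w_{t+1}'=4$, exactly one of $\iota_t,\iota_{t+1}$ equals $1$.

Let $(\iota_t,\iota_{t+1})=(1,0)$. Then $w_t'\in[\frac12,\frac32]$, which forces $s\in[\frac52,\frac72]$. The only active link is the true forward link from layer $t$, and both of its cutoffs equal $1$. Let $y$ be its vector and $x=x_{t+1}$. Up to an error of $\zeta/100$,
\[
\nabla_x\Phi=\zeta\big(V(x)-DV(x)y\big)+b\,(x-u_{t+1}),
\]
where $b\ge0$, and $b=0$ if $\|x\|>3$. As $\phi_{t+1}\le\frac12$, we have $\|x-u_{t+1}\|\ge\frac18$. If $\|x\|\le3$, the right side has a component of at least $\zeta(\frac18-\frac1{32})$ along $x-u_{t+1}$. If $\|x\|>3$, it has norm at least $\zeta(3-\|y\|)\ge\zeta/2$. Both contradict $\|\nabla\Phi\|\le c_0$.

If $(\iota_t,\iota_{t+1})=(0,1)$, then $t\ge1$, and $w_{t+1}'\in[\frac12,\frac32]$ forces $s\in[\frac12,\frac32]$. The same argument applies to $x_t$, using the true backward link from layer $t+1$.

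So $\tau=LP+s$ with $s>0$, where no link is active. The argument for \eqref{eq:round} gives $\iota_L=1$ and $s\in[\frac52,\frac72]$. Since $w_L\ge cH$, the gradient in $x_L$ gives $\|x_L-u_L\|\le C/H$. The gradient in $x_{L+1}$ is $\zeta V(x_{L+1})$. Thus the point lies in the convex set
\[
\mathcal K=\big\{s\in[\tfrac52,\tfrac72],\ \|x_L-u_L\|\le\tfrac1{16},\ \|x_{L+1}\|\le1\big\}\subset\mathcal B,
\]
and it is a hit. The function $\Phi$ is coercive, so it attains its minimum, necessarily in $\mathcal K$.

\emph{Values.} We have $|\Phi|\le CH$ on $\mathcal B$, which proves the first claim. At a point that is not a hit, true trenches contribute only if $\tau\le(L/2+1)P$, so $\Phi\ge-3(L/2+1)P-C$. Taking $\tau=LP$, $x_L=u_L$ and $x_{L+1}=0$ gives $\Phi^*\le-3LP+C$. This completes the second claim.

\emph{PL condition.} On $\mathcal K$,
\[
\Phi=\tau-w_L\phi_L+\tfrac\zeta2\big(\|x^0\|^2+\|x^1\|^2\big).
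\]
The Hessian of $-w_L\phi_L$ has $\tau\tau$ entry at least $3/4$, an $x_Lx_L$ block of at least $52w_LI$, and a mixed block of norm at most $6$. So $\Phi$ is $\zeta$-strongly convex on $\mathcal K$, and $\|\nabla\Phi\|^2\ge2\zeta(\Phi-\Phi^*)$ there. On $\mathcal B\setminus\mathcal K$ we have $\|\nabla\Phi\|>c_0$ and $\Phi-\Phi^*\le CH$.

Finally, let a point be at distance $r>0$ from $\mathcal B$. The outward derivative of $\Phi$ is $3$ in $\tau$ for $\tau<0$, is $1$ in $\tau$ for $\tau>LP+4$, and is $4\zeta$ in $x^i$ for $\|x^i\|>5$. Hence $\|\nabla(\Phi+\Psi)\|\ge c_0+r$, while $\Phi+\Psi-\Phi^*\le C(H+r+r^2)$. This proves the third claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
\begin{proof}
Given $\mathbf a$, the noise of each pointer client is independent of the data of all other clients. By \eqref{eq:rect}, this remains true given $(\mathbf a,\Pi)$. So for $l\ne l'$,
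\[
\EE\big\langle\EE\{\xi_{l,t}\mid\Pi,\mathbf a\},\EE\{\xi_{l',t}\mid\Pi,\mathbf a\}\big\rangle=\EE\langle\xi_{l,t},\xi_{l',t}\rangle=0.
\]
Let $z_l$ be the concatenation of the vectors $\sqrt m\,\xi_{l,t}$ of client $l$. It is a standard Gaussian vector. Any two datasets that this client can receive differ in at most $k$ records. Hence the posterior density of $z_l$ with respect to its prior is at most $e^{k\epsilon}$. If $\bar z_l$ is the posterior mean, Jensen's inequality gives $e^{\langle v,\bar z_l\rangle}\le e^{k\epsilon+\|v\|^2/2}$ for all $v$. Taking $v=\bar z_l$ yields
\begin{equation}\label{eq:mean}
\|\bar z_l\|^2\le2k\epsilon.
\end{equation}
Therefore $\sum_t\EE\|S_t\|^2=\nu^{-2}\sum_l\EE\|\bar z_l\|^2\le4N'k\epsilon/\nu^2=Ck\epsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
\begin{proof}
In the cut instance, $M$ lines start in layer $t$: the $M-1$ decoys and the tail $(u',u_{t+1},\dots,u_L)$. Call them \emph{slots}, and insert the tail among the decoys at a uniformly random position $J$. For slot $i$, let $\mathsf x_i=(X,\mathbf X)$ consist of its integer and the vector of its \emph{first} backward link. Define $\mathsf y_i=(Y,\mathbf Y)$ and, for a decoy, $\mathsf g_i=(g,\mathbf g)$ likewise.

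Let $\Omega$ consist of all addresses, $u$, all pointer noises, and the masks other than those just named, with the slots listed in this order. The part of $\Omega$ that belongs to a slot has the same law for the tail as for a decoy. So $\Omega$ is independent of $J$. The data of $\mathcal X$ are a function of $(\Omega,\mathsf x)$, those of $\mathcal Y$ of $(\Omega,\mathsf y)$, and all other data of $\Omega$.

In the \emph{null instance}, $(\mathsf g_J,\mathsf x_J,\mathsf y_J)$ is drawn as for a decoy. There $J$ is independent of everything else. We repeatedly use the following consequence of \eqref{eq:info} in the null instance. If $U_1,\dots,U_M$ are independent given $U'$, then
\begin{equation}\label{eq:needle}
I(U_J;\Pi\mid U',J)=\frac1M\sum_iI(U_i;\Pi\mid U')\le\frac{I_0}M.
\end{equation}

\emph{Step 1: the claims hold in the null instance.} If the addresses are separated, then in each layer at most one slot is within $\frac14$ of the output. So a hit has probability at most $L/M+e^{-cm}$. Next apply \eqref{eq:needle} to the first addresses of the slots, with $U'$ consisting of the other addresses. Since $Z$ is a function of $(U',J)$, Pinsker's inequality bounds the total variation in the lemma by $\sqrt{I_0/M}$.

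Both claims concern only $(\Omega,J,\Pi)$. It remains to show that its laws in the cut and null instances are within $e^{-cm}$ of each other.

\emph{Step 2: a chain of hybrids.} Condition on $\Omega$, $J$ and $(\mathsf g_i)_{i\ne J}$. Let $\mathcal L(\mathsf x,\mathsf y)$ be the law of $\Pi$ when $(\mathsf x_J,\mathsf y_J)$ is set to $(\mathsf x,\mathsf y)$. Let $\mathcal L^*(\mathsf g)$ be its null law given $\mathsf g_J=\mathsf g$. We use the Hellinger distance, defined by $\hel^2(\mathcal L,\mathcal L')=1-\sum_\pi\sqrt{\mathcal L(\pi)\mathcal L'(\pi)}$. Its square is at most the Kullback--Leibler divergence, and total variation is at most $\sqrt2\,\hel$. By \eqref{eq:needle} with $U_i=(\mathsf x_i,\mathsf y_i)$ and $U'=(\Omega,\mathsf g_1,\dots,\mathsf g_M)$,
\begin{equation}\label{eq:null}
\EE_{\rm null}\,\hel^2\big(\mathcal L(\mathsf x_J,\mathsf y_J),\mathcal L^*(\mathsf g_J)\big)\le I_0/M.
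\end{equation}

Put $y=u_{t-1}$, with $u_0=0$. We restrict the expectations below to $\|y\|\le2$, an event in $\Omega$ of probability at least $1-e^{-cm}$. For $0\le r\le Q$, define
\begin{align*}
\mathsf g^r&=\big(r,\ \mathbf g+ry/Q\big),\\
\mathsf x^r&=\big(r,\ \mathbf g+(ry+\mathbf e)/Q\big),\\
\mathsf y^r&=\big(r,\ \mathbf g+(ry+\mathbf e')/Q\big).
\end{align*}
The cut instance has $(\mathsf x_J,\mathsf y_J)=(\mathsf x^Q,\mathsf y^0)$.

Let $r<Q$ and $r'\in\{r,r+1\}$. The triple $(\mathsf g^r,\mathsf x^{r'},\mathsf y^{r'})$ is obtained from a null triple in two steps. The integers are fixed to an outcome of probability $1/(4Q)$, and each of $\mathbf g,\mathbf e,\mathbf e'$ is shifted by a vector of norm at most $2$. So its density with respect to the null law has second moment at most $4Qe^{12m/\sigma^2}\le4Q\sqrt M$. By Cauchy--Schwarz and \eqref{eq:null},
\begin{equation}\label{eq:step}
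\EE\,\hel\big(\mathcal L(\mathsf x^{r'},\mathsf y^{r'}),\mathcal L^*(\mathsf g^r)\big)\le\eta:=2\sqrt{QI_0}\,M^{-1/4}.
\end{equation}
The triangle inequality gives
\begin{equation}\label{eq:diag}
\EE\,\hel\big(\mathcal L(\mathsf x^0,\mathsf y^0),\mathcal L(\mathsf x^Q,\mathsf y^Q)\big)\le2Q\eta.
\end{equation}

\emph{Step 3: changing one team only.} Under our conditioning, $(\mathsf x_i)_{i\ne J}$ and $(\mathsf y_i)_{i\ne J}$ are independent. By \eqref{eq:rect}, $\mathcal L(\mathsf x^r,\mathsf y^{r'})(\pi)$ therefore has the form $U_r(\pi)U'_{r'}(\pi)$. As in \cite{baryossef}, summing
\[
\sqrt{U_0U_Q}\,(U_0'+U_Q')\ge2\sqrt{U_0U_0'U_QU_Q'}
\]
over $\pi$ shows that
\begin{multline*}
\hel^2\big(\mathcal L(\mathsf x^0,\mathsf y^0),\mathcal L(\mathsf x^Q,\mathsf y^0)\big)\\
\le2\hel^2\big(\mathcal L(\mathsf x^0,\mathsf y^0),\mathcal L(\mathsf x^Q,\mathsf y^Q)\big).
\end{multline*}
With \eqref{eq:step} and \eqref{eq:diag}, the expected distance between $\mathcal L(\mathsf x^Q,\mathsf y^0)$ and $\mathcal L^*(\mathsf g^0)$ is at most $CQ\eta$.

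So the cut law of $(\Omega,J,\Pi)$ is within $CQ\eta+e^{-cm}$ of its null law conditioned on slot $J$ having the integer $g=0$. This event has probability $1/Q$ and is independent of $(\Omega,J)$. By \eqref{eq:needle} for the integers $g$ of the slots, with $U'=\Omega$, and Pinsker's inequality, the conditioning changes the law by at most $\sqrt{QI_0/M}$. By \eqref{eq:dim}, all the errors are at most $e^{-cm}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
\begin{proof}
Multiply $u$ and $u'$ by $\sqrt m$, so that in this proof $\gamma$ is the standard Gaussian measure.

We first refine the protocol. Before each bit, its speaker sends $r$ independent noisy copies of it, each correct with probability $2/3$. All parties ignore the copies. The refined transcript is a data-independent randomization of $\Pi$ and determines $\Pi$. So Lemma~\ref{lem:hide}, the factorization \eqref{eq:rect} and the score $S_t$ are unaffected. From now on $\Pi$ is the refined transcript and $\Pi_j$ is its prefix of length $j$.

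Given $(Z,u,u')$, the data of team $\mathcal P_{t\bmod2}$ are independent of the other data. Their law depends only on $(Z,u)$, because decoys that start in layer $t$ have no incoming pointers. The law of the other data depends only on $(Z,u')$. Hence, suppressing $Z$ on the right,
\[
\Pr\{\pi\mid Z,u,u'\}=U(\pi,u)\,U'(\pi,u').
\]
Consider three laws of $(Z,u,\Pi)$. Let $\PP$ be the uncut law, where $u'=u$, and let $\PP_c$ be the cut law. Under $\PP_0$, the pair $(Z,\Pi)$ has its cut law and $u\sim\gamma$ is independent of it. Define
\[
R_j=\frac{U(\Pi_j,u)}{\int U(\Pi_j,\cdot)\,d\gamma},\qquad R_j'=\frac{U'(\Pi_j,u)}{\int U'(\Pi_j,\cdot)\,d\gamma}.
\]
On $(Z,u,\Pi_j)$, the densities of $\PP_c$ and $\PP$ with respect to $\PP_0$ are $R_j$ and $R_jR_j'$. Likewise, $R_j'$ is the density of the cut law of $(Z,u',\Pi_j)$. All three are $\PP_0$-martingales.

Let $S^j=\nabla_u\log R_j$. Differentiating the Gaussian density of the pointers gives, under both $\PP$ and $\PP_c$,
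\[
S^j=\EE\Big\{\frac{\sqrt m}\nu\sum_l\xi_{l,t}\ \Big|\ Z,u,\Pi_j\Big\}.
\]
So $S^j$ is a martingale under both laws. Under $\PP$ its last value is $S_t$, since the posterior of this team's noise does not depend on the decoy addresses omitted from $Z$. The vector being conditioned has law $\mathcal N(0,64^2I_m)$. Doob's inequality gives
\begin{equation}\label{eq:doob}
\EE\max_j\|S^j\|^2\le4\EE\|S_t\|^2,\quad\EE_c\max_j\|S^j\|^4\le Cm^2.
\end{equation}

\emph{Step 1: the pointer must be localized.} Let $\Lambda=\omega^{-1/4}$. Let $j_1$ be the first $j$ with $R_j'<\frac34$, and $j_2$ the first $j$ with $R_j\ge2\Lambda$. Each is infinite if there is no such $j$. By Lemma~\ref{lem:hide}, $\EE_0|R'_{\rm end}-1|\le2\omega$. The maximal inequality gives
\begin{equation}\label{eq:rare}
\PP_0\{j_1<\infty\}\le8\omega.
\end{equation}
Whether the output is a hit is determined by $(Z,\Pi)$. So $\PP$ and $\PP_c$ are at total variation at least $0.6-\omega\ge\frac12$, and
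\[
\tfrac12\le\EE_c(1-R'_{\rm end})_+\le\tfrac14+\PP_c\{j_1<\infty\}.
\]
By \eqref{eq:rare}, $\PP_c\{j_1<\infty=j_2\}\le16\Lambda\omega$. Hence $\PP_c\{j_2<\infty\}\ge\frac15$.

\emph{Step 2: controlling the overshoot.} Let $j_3$ be the first $j$ at which one of the following occurs:
\begin{itemize}
\item $\gamma\{u:\max_{i\le j}R_i>\Lambda\}>\Lambda^{-1/2}$;
\item the $j$-th bit had conditional probability below $\frac13$ under $\PP_0$.
\end{itemize}
The time $j_3$ depends only on $(Z,\Pi)$, whose law is the same under $\PP_0$ and $\PP_c$. Since $\PP_0\{\max_jR_j>\Lambda\}\le1/\Lambda$, the first event ever occurs with probability at most $\Lambda^{-1/2}$. The second cannot occur at a noisy copy. At an original bit it implies that the Bayes predictor errs, which is no more likely than an error of the majority of the $r$ copies. For large $r$, its total probability is at most $1/100$. Thus $\PP_c\{j_2<j_3\}\ge\frac16$.

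For $j<j_3$ we have $R_j\le3R_{j-1}$. So $R_{j_2}\le6\Lambda$ on $\{j_2<j_3\}$, and changing measure at $j_2$ gives
\begin{equation}\label{eq:mass}
\PP_0\{j_2<j_3\}\ge1/(36\Lambda).
\end{equation}

\emph{Step 3: localization needs large gradients.} For fixed $(Z,\Pi)$, define the Lipschitz function
\[
b(u)=\min\Big\{1,\ \big(\max_{j<j_3}R_j/\Lambda-1\big)_+\Big\}.
\]
It equals $1$ when $j_2<j_3$, and $\gamma\{b\ne0\}\le\Lambda^{-1/2}$. The Gaussian logarithmic Sobolev inequality \cite{gross} states that
\[
\int b^2\log\frac{b^2}{\int b^2d\gamma}\,d\gamma\le2\int\|\nabla b\|^2d\gamma.
\]
By Jensen's inequality, the left side is at least $\log(1/\gamma\{b\ne0\})\int b^2d\gamma$. Averaging over $(Z,\Pi)$ and using \eqref{eq:mass},
\begin{equation}\label{eq:lsi}
\EE_0\|\nabla b\|^2\ge\frac{\log\Lambda}{144\Lambda}.
\end{equation}

\emph{Step 4: returning to the uncut instance.} Let $W=\max\{\|S^j\|:R_j>\Lambda\}$, with $W=0$ if there is no such $j$. Almost everywhere, either $\nabla b=0$ or $\nabla b=R_jS^j/\Lambda$ for some $j$ with $\Lambda<R_j<2\Lambda$. So $\|\nabla b\|\le2W$.

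If $W>x$ and $j_1=\infty$, then some $j$ has $\|S^j\|>x$ and $R_jR_j'\ge\frac34\Lambda$. Changing measure at the first such $j$,
\[
\PP_0\{W>x,\ j_1=\infty\}\le\frac4{3\Lambda}\,\PP\{\max_j\|S^j\|>x\}.
\]
With \eqref{eq:doob}, this gives $\EE_0\{W^2;j_1=\infty\}\le C\EE\|S_t\|^2/\Lambda$. The same change of measure to $\PP_c$ gives $\EE_0W^4\le Cm^2$. By Cauchy--Schwarz and \eqref{eq:rare}, $\EE_0\{W^2;j_1<\infty\}\le Cm\sqrt\omega=Cm/\Lambda^2$. Substituting both bounds into \eqref{eq:lsi},
\[
\EE\|S_t\|^2\ge c\log\Lambda-Cm/\Lambda\ge cm.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
We prove the two terms separately and use the family of losses that gives the larger one.

\emph{The term $G/\alpha$.} Let $A=6\alpha$ and $k=\lceil4nA\sqrt N/G\rceil\le n$. Client $l$ draws $\xi_l\sim\mathcal N(0,I_p/p)$. Each of its first $k$ records carries the linear term $-(n/k)A\sqrt N\langle\xi_l,\theta\rangle$, which is replaced by zero if $\|\xi_l\|>2$. Every record also has a common term. In Task~1 it is $(A^2/\lambda)q(\lambda\theta/A)$, with $q$ now defined on $\RR^p$. In Task~2 it is $h=\mu\|\theta\|^2/2$. Assumptions~\ref{as:smooth} and~\ref{as:grad} hold.

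Let $\bar\xi=\sum_l\xi_l/\sqrt N$. With probability at least $1-(N+1)e^{-cp}$, the vector $\bar\xi$ and all $\xi_l$ have norm at most $2$. Then $f$ is the common term minus $A\langle\bar\xi,\theta\rangle$. Its initial gap is at most $2A^2/\lambda$ in Task~1 and $2A^2/\mu$ in Task~2, so all assumptions hold. On success, $V(\lambda\hat\theta/A)$ in Task~1, or $\mu\hat\theta/A$ in Task~2, is within $\frac14$ of $\bar\xi$.

Let $v(\Pi)$ be a unit vector along this estimate. For large $p$, the norm $\|\bar\xi\|$ concentrates at $1$, and $\langle v,\bar\xi\rangle\ge0.95$ with probability at least $0.6$. Otherwise $\langle v,\bar\xi\rangle\ge-\|\bar\xi\|$. So $\EE\langle v,\bar\xi\rangle\ge0.1$. On the other hand, the cross terms vanish as in Appendix~\ref{app:budget}, and \eqref{eq:mean} gives $\EE\|\EE\{\bar\xi\mid\Pi\}\|^2\le2k\epsilon/p$. Hence $k\ge p/(200\epsilon)\ge2$. Then $k\le8nA\sqrt N/G$, and so $n\ge cpG/(\epsilon\alpha\sqrt N)$.

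\emph{The term $T/\log T$.} We may assume $T\ge CG/\alpha$, since otherwise the first term dominates. We may also assume $n\epsilon\le pT$, since otherwise the bound holds. Use the instance of Sec.~\ref{sec:hard} with
\[
H=c_2TA/G
\]
for a small absolute constant $c_2$. Take $A=\alpha/c_0$ in Task~1. Take $A=C_2\alpha$ in Task~2, with $C_2$ large in terms of $c_2$. The hypotheses give $C\le H\le T$ and $C\max\{H,\sqrt N\}\le G/A$. They also give \eqref{eq:dim}, since $I_0\le NpT$.

Consider a regular instance and apply Lemma~\ref{lem:land}. The initial gap is at most
\[
CHAG/\lambda=Cc_2A^2T/\lambda\le\Delta.
\]
In Task~1, $\|\nabla f\|\le\alpha$ means $\|\nabla\Phi\|\le c_0$, so a successful output is a hit. In Task~2,
\[
\|\nabla f\|^2\ge\frac{c\lambda A}{GH}(f-f^*)=\frac{c\mu}{c_2}(f-f^*)\ge2\mu(f-f^*),
\]
so Assumption~\ref{as:pl} holds. A point that is not a hit has excess loss at least $cHAG/\lambda=cc_2A^2/\mu>\alpha^2/\mu$. Again a successful output is a hit.

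The output is therefore a hit with probability at least $\frac23-e^{-cm}\ge0.6$. Lemmas~\ref{lem:budget} and~\ref{lem:cost} give $k\epsilon\ge cLm$. In particular $k\ge2$, so \eqref{eq:k} gives $k\le Cn\sqrt NA/G$. Finally,
\[
n\ge\frac{cG}{A\sqrt N}\cdot\frac{pH}{\epsilon\log H}\ge\frac{c\,p}{\epsilon\sqrt N}\cdot\frac T{\log T}.\qedhere
\]
\end{proof}

\end{document}
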